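\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\bc{\mathbf{c}}
\def\bx{\mathbf{x}}
\def\Ropt{R_{\mathrm{opt}}}
\def\op{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sharp Error Rates for Compressed Discriminant Analysis\\ at Every Sparsity and Confidence Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compressed linear discriminant analysis estimates the covariance matrix of $p$ features from $m$ sparse random combinations of $n$ training samples. Lapanowski and Gaynanova bounded its excess misclassification error, at confidence $1-\eta$, by a multiple of $K_s^2\sqrt{(p+\log\eta^{-1})/m}$, where $K_s$ diverges as the sparsity parameter $s$ tends to zero. We replace this bound by matching upper and lower bounds that hold for all sample sizes, sparsity levels, class separations and $\eta\le e^{-1}$. At fixed confidence and separation, the excess error has order $\min\{1,p/N\}$ with $N=\min\{m,mns/2\}$. One non-zero entry per compressed sample therefore gives the rate $p/m$. At high confidence a second, non-Gaussian term appears, and we determine it including its logarithmic factor. We also find the limiting law of the excess error with its exact constant, and the minimax rate over all classifiers built from the compressed data.
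\end{abstract}

\section{Introduction}

Linear Discriminant Analysis (LDA) \citep{mardia79} spends most of its running time on the within-class covariance matrix, which costs $O(np^2)$ operations for $n$ samples and $p$ features. Compressed LDA, proposed by \citet{lg}, lowers this cost. It multiplies each centered class by a random matrix whose entries are non-zero with probability $s$, and estimates the covariance from the resulting $m\le n$ rows.

Let $R_\bc$ be the error rate of this classifier, $\Ropt$ the Bayes error rate, and $2\Delta$ the Mahalanobis distance between the classes. For two balanced Gaussian classes, Theorem~1 of \citet{lg} states that, with probability at least $1-\eta$,
\begin{equation}\label{eq:old}
R_\bc-\Ropt\le C\,(1+\Delta)\,\phi(\Delta)\,K_s^2\sqrt{\frac{p+\log\eta^{-1}}{m}},
\qquad K_s^2=\frac{1}{s\log(1+s^{-1})}.
\end{equation}
The method is fast only when $s$ is small, and there \eqref{eq:old} says little. For $s=n^{-1/2}$ and fixed $\Delta$, the right side is small only if $m\gg np/\log^2n$. The bound also leaves open how the error really depends on $m$, $s$ and $\eta$, and whether another use of the same compressed data could do better.

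We answer these questions in the same model. Our contributions are as follows:
\begin{itemize}
\item We give matching upper and lower bounds, with absolute constants, for the $(1-\eta)$-quantile of $R_\bc$ (Theorem~\ref{thm:main}). At fixed confidence the square root in \eqref{eq:old} disappears, and so does the dependence on $s$ for all $s\ge2/n$.
\item We identify the price of sparsity at high confidence. It is an explicit additional term, caused by a single unusually dense row of the compression matrix.
\item We derive the limiting law of $R_\bc-\Ropt$ with its exact constant, allowing $p$ to grow and $s$ to vanish (Theorem~\ref{thm:limit}).
\item We find the minimax rate over all classifiers based on the compressed data (Theorem~\ref{thm:minimax}). This shows exactly when Compressed LDA is rate-optimal.
\end{itemize}

\subsection{Related Works}

The closest work is \citet{lg}, and we know of no later improvement of \eqref{eq:old}. Other sketching methods for discriminant analysis include \citet{ye2017}, \citet{chowdhury2018} and \citet{falcone2019}.

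For LDA without compression, it is classical that the excess error is quadratic in the estimation error. \citet{efron1975} derived its limiting law in fixed dimension, and \citet{cai2019} obtained minimax rates for sparse discriminant vectors. We use the same quadratic behavior. Combining it with a sparse oblivious subspace embedding, for which see \citet{tikhomirov2026} and \citet{heidary2026}, is one route to fast upper bounds. However, an oblivious embedding must preserve each coordinate vector with good probability, so it needs order $n$ non-zero entries. Our results also cover matrices with far fewer non-zero entries, and they are two-sided in all parameters.

In regression, the analogue of Compressed LDA is partial sketching. Its moments and limiting distributions are studied by \citet{ahfock2021} and \citet{wang2024}. \citet{dobriban2019} and \citet{chen2023} show that orthogonal sketches are asymptotically more accurate than sketches with independent entries. The orthogonalization in Section~\ref{sec:minimax} follows the same principle.

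Vertices of high degree are known to govern the largest eigenvalue of a sparse random graph and its large deviations \citep{krivelevich2003,bbg2021}. This suggested the mechanism behind our additional term. Those results are asymptotic, whereas we need bounds that are uniform in $s$ and $\eta$. We obtain them from the expectation bound of \citet{seginer2000} and a decomposition of the compression matrix conditioned on a rare event. The decomposition uses the chain rule for relative entropy in the manner of \citet{marton1996}.

\subsection{Notation}

We write $\|v\|$ for the Euclidean norm and $e_1$ for the first coordinate vector. For a matrix $M$, let $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ be its singular values, padded with zeros, $M^+$ its pseudo-inverse, and $\nnz(M)$ its number of non-zero entries. We use the operator norm $\|M\|_\op$, the Frobenius norm $\|M\|_F$, and the Schatten norm $\|M\|_4=(\sum_i\sigma_i(M)^4)^{1/4}$. The standard normal distribution function and density are $\Phi$ and $\phi$. The letters $c,C$ denote positive absolute constants whose values may vary, and $a\asymp b$ means $cb\le a\le Cb$. The $(1-\eta)$-quantile of a random variable $Y$ is
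$$[Y]_\eta=\inf\{y:\Pr(Y>y)\le\eta\}.$$

\section{Compressed Linear Discriminant Analysis}

\subsection{Review of LDA}

We work in the setting of \eqref{eq:old} throughout.

\begin{assumption}\label{as:model}
The classes $g=1,2$ have equal prior probabilities. The training samples $\bx_i^g\sim N(\mu_g,\Sigma_w)$, $i=1,\dots,n/2$, are independent vectors in $\R^p$, with $p\ge2$, $\Sigma_w\succ0$ and $\mu_1\ne\mu_2$.
\end{assumption}

Put $\delta=(\mu_1-\mu_2)/2$ and $\Delta=(\delta^\top\Sigma_w^{-1}\delta)^{1/2}$. The Bayes error rate is $\Ropt=\Phi(-\Delta)$. The following scale lets us treat all values of $\Delta$ at once.

\begin{definition}
The \emph{separation loss} of a classifier with error rate $R$ is the number $L\in[0,2]$ such that $R=\Phi\{-(1-L)\Delta\}$.
\end{definition}

Since $R-\Ropt=\phi(\Delta)\int_0^{\Delta L}e^{\Delta x-x^2/2}\,dx$, we have
\begin{equation}\label{eq:convert}
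\Delta\phi(\Delta)\,L\ \le\ R-\Ropt\ \le\ \Delta\phi(\Delta)\,L\,e^{\Delta^2L}.
\end{equation}

\subsection{Compressed LDA}

Let $\overline X_g$ be the class means, $\overline X=(\overline X_1+\overline X_2)/2$ and $d=(\overline X_1-\overline X_2)/2$.

\begin{definition}[\citealp{lg}]
Let $m$ be even with $2\le m\le n$, and let $s\in(0,1]$. Let $Q^1,Q^2\in\R^{(m/2)\times(n/2)}$ have independent entries, also independent of the data, which equal $1$, $-1$, $0$ with probabilities $s/2$, $s/2$, $1-s$. Set
$$
\bx_{j,\bc}^g=\overline X_g+\frac1{\sqrt{ns/2}}\sum_{i=1}^{n/2}Q^g_{j,i}(\bx_i^g-\overline X_g),
\qquad
\widehat\Sigma_{w,\bc}=\frac1m\sum_{g=1}^2\sum_{j=1}^{m/2}(\bx_{j,\bc}^g-\overline X_g)(\bx_{j,\bc}^g-\overline X_g)^\top .
$$
\emph{Compressed LDA} assigns $\bx$ to class $1$ when $\beta_\bc^\top(\bx-\overline X)\ge0$, where $\beta_\bc=\widehat\Sigma_{w,\bc}^{-1}d$, and to class $2$ otherwise.
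\end{definition}

If $\widehat\Sigma_{w,\bc}$ is singular, we let the classifier guess at random. We denote by $R_\bc$ its error rate given the training data and $Q^1,Q^2$, and by $L_\bc$ its separation loss.

Let $X\in\R^{n\times p}$ be the data matrix, $Q=\mathrm{diag}(Q^1,Q^2)\in\R^{m\times n}$, and $H$ the orthogonal projection of rank $n-2$ that centers each class. Define
$$
\lambda=\frac{ns}2,\qquad k=m\lambda,\qquad N=\min\{m,k\}.
$$
Thus $\lambda$ is the expected number of non-zero entries in a row of $Q$, and $k$ is the expected number in all of $Q$. With this notation, $\widehat\Sigma_{w,\bc}=k^{-1}X^\top HQ^\top QHX$.

\section{Sharp error bounds for Compressed LDA}

For $\eta\in(0,e^{-1}]$, put
$$
t=\log\eta^{-1},\qquad q=p+t,\qquad \ell=\frac{t}{\log(e+t/\lambda)},
$$
and define $\rho=\rho_0+\rho_1$, where
\begin{equation}\label{eq:rho}
\rho_0=\min\Big\{1,\ \frac qN+\frac{q}{n\Delta^2}\Big\},
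\qquad
\rho_1=\min\Big\{\frac tq,\ \frac{t\,q\,\ell^2}{k^2}\Big\}.
\end{equation}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, under Assumption~\ref{as:model}, for all $m\le n$, $s\in(0,1]$ and $\eta\in(0,e^{-1}]$,
$$
c\,\rho\le[L_\bc]_\eta\le C\rho .
$$
Equivalently, $\Phi\{-(1-c\rho)\Delta\}\le[R_\bc]_\eta\le\Phi\{-(1-C\rho)\Delta\}$. In particular, if $\Delta^2\rho\le1$, then
$$
[R_\bc-\Ropt]_\eta\asymp\Delta\,\phi(\Delta)\,\rho .
$$
\end{theorem}

The term $\rho_0$ shows that $N$ is the effective sample size for the covariance, while the means use all $n$ samples. Suppose that $s\ge2/n$, so that $N=m$, and that $t^3\le m\lambda^2$. Then $\rho_1\le\rho_0$ because $\ell\le t$. When $\Delta^2\rho\le1$, we obtain with probability at least $1-\eta$
\begin{equation}\label{eq:new}
R_\bc-\Ropt\le C\,\Delta\,\phi(\Delta)\,(p+\log\eta^{-1})\Big(\frac1m+\frac1{n\Delta^2}\Big).
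\end{equation}
This bound does not involve $s$. At $s=2/n$, the compressed samples are formed from the class means and the data in $O(mp)$ expected operations. For that choice, \eqref{eq:old} carries both the square root and a factor $K_s^2\asymp n/\log n$. Below $s=2/n$, the effective sample size falls in proportion to $s$.

The term $\rho_1$ matters only at high confidence, where it can dominate. For example, fix $p$ and $\Delta$, and take $s=2/n$ and $t=\sqrt{m\log m}$. Then $\rho_0\to0$ as $m\to\infty$, but $\rho_1\asymp1$. Hence \eqref{eq:new} cannot be extended to all $\eta$. The reason is that, with probability $e^{-O(t)}$, one row of $Q$ has about $\ell$ non-zero entries, and the corresponding compressed sample acts as an outlier.

\begin{remark}
Theorem~\ref{thm:main} implies \eqref{eq:old} whenever $\Delta^2\rho\le1$. Indeed, $K_s^2\ge s^{-1/2}\ge1$ and $N\ge ms$, so $\rho_0\le K_s^2\sqrt{q/m}+\Delta^{-1}\sqrt{q/n}$. If $q\le m$, then $\ell\le n/\log(e+2/s)\le nsK_s^2$, so $\rho_1\le t\ell/k\le2K_s^2\sqrt{q/m}$. If $q>m$, the last bound follows from $\rho_1\le1$.

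Some restriction on $\Delta$ is necessary for \eqref{eq:old}. As $\Delta\to\infty$ with the other parameters fixed, our lower bound exceeds every multiple of $(1+\Delta)\phi(\Delta)$. The proof of \eqref{eq:old} absorbs into $C$ a Taylor remainder that is not uniform in $\Delta$. The convention for singular $\widehat\Sigma_{w,\bc}$ is immaterial here, since that event has probability at most $Ce^{-cN}$ when $p\le cN$ (Theorem~\ref{thm:spectrum}).
\end{remark}

The proof does not bound $\widehat\Sigma_{w,\bc}-\Sigma_w$ in operator norm. It expresses $R_\bc$ exactly through the error of a weighted least-squares fit, whose weights are the squared singular values of $QH$. The main work is to control these weights with failure probability $e^{-t}$ and no logarithmic loss. Appendix~\ref{app:main} gives the details.

\section{Extensions}

\subsection{Limiting law of the error}

When the error is small, its constant can be identified. Let
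$$
\tau=\frac1m+\frac1n+\frac{2}{mns}+\frac1{n\Delta^2}.
$$

\begin{theorem}\label{thm:limit}
Under Assumption~\ref{as:model}, let $n,m,p,s,\Delta$ vary in any way such that $(1+\Delta^2)\,p\,\tau\to0$. Then $R_\bc-\Ropt$ has the same distribution as
$$
\{1+o_P(1)\}\,\frac{\Delta\phi(\Delta)}2\Big(\tau\,\chi^2_{p-1}+\frac1n\,\chi_1^2\Big),
$$
where the two chi-squared variables are independent.
\end{theorem}

Sparsity therefore replaces $1/m$ by $(1+\lambda^{-1})/m$. With ten non-zero entries per row on average, the first-order excess error is within $10\%$ of that of dense compression.

\begin{remark}
The same proof applies to sub-sampling, which corresponds to $m-2$ equal weights. For LDA trained on $m$ sub-sampled points, the bracket becomes $m^{-1}\{(1+\Delta^{-2})\chi^2_{p-1}+\chi_1^2\}$. If the sub-sample is used only for the covariance matrix, then $\tau$ is replaced by the smaller number $1/m+1/(n\Delta^2)$. For Gaussian data, the first-order gain of compression over sub-sampling thus comes entirely from the full-data means. This offers one explanation for the gain observed by \citet{lg}.
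\end{remark}

\subsection{Optimal use of the compressed data}\label{sec:minimax}

A \emph{compressed rule} is any classifier, possibly nonlinear or randomized, that is constructed from $Q$, $\overline X_1$, $\overline X_2$ and the compressed samples. One example is \emph{Orthogonalized LDA}, which is Compressed LDA with $\widehat\Sigma_{w,\bc}$ replaced by
$$
(QHX)^\top(QHQ^\top)^+(QHX).
$$
Let $\Theta_\Delta$ be the set of all $(\mu_1,\mu_2,\Sigma_w)$ with a given value of $\Delta$.

\begin{theorem}\label{thm:minimax}
Under Assumption~\ref{as:model}, for all $m\le n$, $s\in(0,1]$, $\Delta>0$ and $\eta\in(0,e^{-1}]$,
$$
\inf_{\text{\rm compressed rules}}\ \sup_{\Theta_\Delta}\ [L]_\eta\asymp\rho_0 .
$$
The upper bound is attained by Orthogonalized LDA.
\end{theorem}

By Theorems~\ref{thm:main} and~\ref{thm:minimax}, Compressed LDA is minimax rate-optimal if and only if $\rho_1=O(\rho_0)$. This holds for every $s$ at any fixed confidence level. Orthogonalized LDA is rate-optimal at all confidence levels, at the cost of the pseudo-inverse of an $m\times m$ matrix that does not depend on the data. Theorems~\ref{thm:limit} and~\ref{thm:minimax} are proved in Appendix~\ref{app:ext}.

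\section{Discussion}

We have determined the error of Compressed LDA for two balanced Gaussian classes. Its typical size is governed by the effective sample size $\min\{m,mns/2\}$. Raising $s$ above $2/n$ improves the leading constant and the far tail, but not the typical rate.

Our results rely on Assumption~\ref{as:model} in two ways. With unequal priors, or in quadratic discriminant analysis, the scale of the covariance estimate enters the decision rule and has to be controlled as well. Without normality, the reduction to weighted least squares is lost, and the sparsity required may depend on the tails of the data. We leave both questions open.

\appendix

\section{Proofs of Theoretical Results}\label{app:main}

Theorem~\ref{thm:main} follows from an exact representation of the error (Theorem~\ref{thm:rep}) and from bounds for weighted least squares (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Theorem~\ref{thm:upper} rests on a description of the weights (Theorem~\ref{thm:spectrum}), which uses Lemmas~\ref{lem:cond} and~\ref{lem:moments}. Lemma~\ref{lem:intercept} handles the intercept.

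Put $\nu=p-1$ and $D=\max\{1,\lambda\}$, so that $k=ND$. Let $w_1\ge\dots\ge w_n\ge0$ be the eigenvalues of $HQ^\top QH$, and let $r_Q$ be the number of positive ones. By Cauchy interlacing,
\begin{equation}\label{eq:interlace}
\sigma_{i+2}(Q)^2\le w_i\le\sigma_i(Q)^2 .
\end{equation}
Let $z_1,\dots,z_n,\gamma\sim N(0,I_\nu)$, $\varepsilon_1,\dots,\varepsilon_n,\gamma_0\sim N(0,1)$ and $b\sim N(0,1/n)$ be independent of each other and of $Q$. When $r_Q\ge p$, define
$$
S=\sum_iw_iz_iz_i^\top,\qquad \xi=S^{-1}\sum_iw_i\varepsilon_iz_i ,
$$
and let $\theta$ be the angle between the vectors $(1,\xi)$ and $(\sqrt n\Delta+\gamma_0,\gamma)$. When $r_Q<p$, set $\|\xi\|=\infty$ and $\theta=\pi/2$. Finally, let
$$\Psi(a,b)=\tfrac12\{\Phi(-a+b)+\Phi(-a-b)\}.$$

We use the following published results.
\begin{itemize}
\item[(F1)] For $a_i\ge0$, each of the events $\sum_ia_i\varepsilon_i^2>2\sum_ia_i+3t\max_ia_i$ and $\chi_j^2<j-2\sqrt{jt}$ has probability at most $e^{-t}$ \citep[Lemma~1]{laurent2000}.
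\item[(F2)] The smallest singular value of an $i\times j$ standard Gaussian matrix, $i\ge j$, is at least $\sqrt i-\sqrt j-\sqrt{2t}$ with probability at least $1-e^{-t}$ \citep[Theorem~II.13]{davidson2001}.
\item[(F3)] If $Z$ is an $r\times\nu$ standard Gaussian matrix with $r\ge\nu$, and $\varepsilon\sim N(0,I_r)$ is independent of $Z$, then $\|Z^+\varepsilon\|^2$ is distributed as the ratio $\chi^2_\nu/\chi^2_{r-\nu+1}$ of independent variables. This is the law of Hotelling's statistic \citep[Chapter~3]{mardia79}.
\item[(F4)] If $M$ has i.i.d.\ centered entries, then $\E\|M\|_\op$ is at most $C$ times the expected largest Euclidean norm of a row or column of $M$ \citep[Theorem~1.1]{seginer2000}.
\end{itemize}
We also need the function $\varpi(t)=\Pr(\chi_\nu^2\ge10^{-4}q)$. It satisfies
\begin{equation}\label{eq:varpi}
\varpi(t)\ge0.95\quad(1\le t\le\nu),\qquad \varpi(t)\ge e^{-Ct}\quad(t\ge1).
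\end{equation}
To see this, note that $q\le3\max\{\nu,t\}$. For $t\le\nu$ use the Chernoff bound $\Pr(\chi^2_\nu\le x\nu)\le\sqrt{ex}$, and for $t>\nu$ use $\Pr(\chi_1^2\ge t)\ge e^{-Ct}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Regard $\ell,\rho_0,\rho_1$ as functions of $t\ge1$. They are nondecreasing, and for $a\ge1$,
\begin{equation}\label{eq:doubling}
\ell(at)\le a\,\ell(t),\qquad\rho_0(at)\le a\,\rho_0(t),\qquad\rho_1(at)\le a^4\rho_1(t).
\end{equation}
We realize $L_\bc$ as in Theorem~\ref{thm:rep}. Let $\alpha$ be the angle between $e_1$ and $(\sqrt n\Delta+\gamma_0,\gamma)$, and let $\psi=\arctan\|\xi\|$.

\emph{Upper bound.} By \eqref{eq:doubling}, it suffices to show that $\Pr(L_\bc>C\rho)\le Ce^{-t}$ for integer $t$. Let $c_0$ be the constant of Theorem~\ref{thm:upper}. If $q>c_0N$ or $q>n\Delta^2/16$, then $\rho_0\ge c$ and the claim follows from $L_\bc\le2$.

Otherwise, with probability at least $1-Ce^{-t}$, the conclusion of Theorem~\ref{thm:upper} holds together with
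$$\|\gamma\|^2\le3q,\qquad\gamma_0^2\le2t,\qquad b^2\le2t/n\le 2q/N.$$
Then $\sqrt n\Delta+\gamma_0\ge\sqrt n\Delta/2$, so $\alpha^2\le\tan^2\alpha\le12q/(n\Delta^2)$. Also $\psi^2\le C\min\{1,\|\xi\|^2\}\le C(q/N+\rho_1)$. Since $\theta\le\alpha+\psi$, Theorem~\ref{thm:rep} gives
$$L_\bc\le\alpha^2+\psi^2+b^2/2\le C\rho.$$

\emph{Lower bound.} Condition on $Q,\xi,\gamma_0$ and $\|\gamma\|$. If $r_Q\ge p$, then $\xi^\top\gamma\le0$ with probability at least $1/2$. In that case $\cos\theta\le\cos\alpha\cos\psi$, and Theorem~\ref{thm:rep} gives
$$L_\bc\ge1-|\cos\alpha|\cos\psi\ge\tfrac12\max\{\sin^2\alpha,\sin^2\psi\}.$$
If $r_Q<p$, the same bound holds because $L_\bc=1$. Hence, for every $y$,
\begin{equation}\label{eq:half}
\Pr(L_\bc\ge y/2)\ge\tfrac12\max\{\Pr(\sin^2\alpha\ge y),\ \Pr(\sin^2\psi\ge y)\}.
\end{equation}
With probability at least $0.95\,\varpi(t)$, we have $|\gamma_0|\le2$ and $\|\gamma\|^2\ge10^{-4}q$, and then
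$$
\sin^2\alpha\ge\frac{\|\gamma\|^2}{2n\Delta^2+8+\|\gamma\|^2}\ge c\min\Big\{1,\frac q{n\Delta^2}\Big\}.
$$
Moreover, $\sin^2\psi\ge\frac12\min\{1,\|\xi\|^2\}$. By \eqref{eq:half} and Theorem~\ref{thm:lower}(a),
\begin{equation}\label{eq:low0}
\Pr(L_\bc\ge c\rho_0)\ge0.475\,\varpi(t).
\end{equation}

A minimum is at most the geometric mean, so $\rho_1\le\min\{1,t\ell/k\}$. Therefore $\rho_1\le16\rho_0$ if $\ell\le D$ or $q>N/16$. In the remaining case Theorem~\ref{thm:lower}(b) applies. Together with \eqref{eq:varpi}, \eqref{eq:half} and \eqref{eq:low0}, this gives an absolute constant $C_0\ge1$ such that
\begin{equation}\label{eq:low1}
\Pr\{L_\bc\ge c\rho(t)\}\ge e^{-C_0t}\qquad\text{for all }t\ge1 .
\end{equation}
If $t\ge2C_0$, apply \eqref{eq:low1} at $t/(2C_0)$ and use \eqref{eq:doubling}. This gives $\Pr\{L_\bc\ge c\rho(t)\}\ge e^{-t/2}>\eta$. If $t<2C_0$, then $\rho(t)\le C\rho(1)\le C\rho_0(1)$ because $\ell(1)\le D$. Now \eqref{eq:low0} at $t=1$ gives $\Pr\{L_\bc\ge c\rho(t)\}\ge0.45>\eta$. In both cases $[L_\bc]_\eta\ge c\rho$.

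The last statement of the theorem follows from \eqref{eq:convert}.
\end{proof}

\begin{theorem}[Error Representation]\label{thm:rep}
The error rate $R_\bc$ is distributed as $\Psi(\Delta\cos\theta,b)$. In this representation,
$$\min\{1,1-\cos\theta\}\le L_\bc\le1-\cos\theta+b^2/2 .$$
\end{theorem}

\begin{proof}
The classifier is affine equivariant, so we may assume that $\Sigma_w=I_p$ and $\mu_1=-\mu_2=\Delta e_1$. Then $d$, $\overline X$ and $HX$ are independent, $\overline X\sim N(0,I_p/n)$, and we can write $\sqrt n\,d=(\sqrt n\Delta+\gamma_0,\gamma)$.

Condition on $Q$. The eigenvectors of $HQ^\top QH$ with positive eigenvalues lie in the range of $H$. Hence $k\widehat\Sigma_{w,\bc}=\sum_{i\le r_Q}w_iy_iy_i^\top$, where the $y_i$ are i.i.d.\ $N(0,I_p)$ and independent of $(d,\overline X)$. If $r_Q<p$, this matrix is singular and $R_\bc=1/2=\Psi(0,b)$. Otherwise it is almost surely invertible.

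Let $O$ be the reflection that exchanges $e_1$ and $d/\|d\|$. The vectors $Oy_i$ are again i.i.d.\ standard Gaussian and independent of $(d,\overline X)$, and we write $Oy_i=(-\varepsilon_i,z_i)$. The vector $O\beta_\bc$ is a positive multiple of $\{\sum_iw_i(Oy_i)(Oy_i)^\top\}^{-1}e_1$. By block inversion, this is a positive multiple of $(1,\xi)$. Since $O\delta$ is a positive multiple of $d$, the angle between $\beta_\bc$ and $\delta$ is $\theta$. The variable $b=\beta_\bc^\top\overline X/\|\beta_\bc\|$ is $N(0,1/n)$ and independent of $(Q,d,HX)$. The two class-conditional errors are $\Phi(-\Delta\cos\theta\pm b)$, which proves the first claim.

If $\cos\theta\ge0$, Lemma~\ref{lem:intercept} gives $1-\cos\theta\le L_\bc\le1-e^{-b^2/2}\cos\theta\le1-\cos\theta+b^2/2$. If $\cos\theta<0$, the same lemma and the identity $\Psi(-a,b)=1-\Psi(a,b)$ give $1\le L_\bc\le1-\cos\theta$.
\end{proof}

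\begin{theorem}[Weighted Least Squares, Upper Bound]\label{thm:upper}
There is an absolute constant $c_0\in(0,1/2)$ such that, if $t\ge1$ is an integer and $q\le c_0N$, then with probability at least $1-Ce^{-t}$,
$$
r_Q\ge p,\qquad S\succeq ckI_\nu,\qquad\min\{1,\|\xi\|^2\}\le C\Big(\frac qN+\rho_1\Big).
$$
\end{theorem}

\begin{proof}
Take $c_0$ small relative to the constant $c_1$ of Theorem~\ref{thm:spectrum}, and condition on a matrix $Q$ satisfying (i)--(iii) there. Then $r_Q\ge p$. Each use of (F1) or (F2) below fails with probability at most $e^{-t}$.

Let $r=4t$ and $S_0=\sum_{i>r}w_iz_iz_i^\top$. By (i), at least $c_1N/2$ indices $i>r$ have $w_i\ge D/8$. By (F2),
\begin{equation}\label{eq:Slow}
S\succeq S_0\succeq cND\,I_\nu=ck\,I_\nu .
\end{equation}
Write $\xi=x+x'$, where $x=S^{-1}\sum_{i\le r}w_i\varepsilon_iz_i$ and $x'=S^{-1}\sum_{i>r}w_i\varepsilon_iz_i$.

\emph{Small weights.} Given the $\varepsilon_i$, the vector $\sum_{i>r}w_i\varepsilon_iz_i$ is centered Gaussian with covariance $(\sum_{i>r}w_i^2\varepsilon_i^2)I_\nu$. By (ii), $tw_r^2\le\sum_{i>3t}w_i^2\le CND^2$. Two uses of (F1), together with \eqref{eq:Slow}, give
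$$\|x'\|^2\le Ck^{-2}ND^2q=Cq/N.$$

\emph{Large weights.} The same argument and (iii) give
\begin{equation}\label{eq:xone}
\|x\|^2\le Ck^{-2}\,t\,w_1^2\,q\le C\Big(\frac{tq\ell^2}{k^2}+\frac qN\Big).
\end{equation}
It remains to show that $\min\{1,\|x\|^2\}\le Ct/q$. This is trivial if $\nu\le100t$, so let $\nu>100t$. By (F2), the $r\times\nu$ matrix with rows $z_1,\dots,z_r$ has smallest singular value at least $\sqrt\nu/2$. Let $x_0$ be the least-norm solution of the equations $z_i^\top x_0=\varepsilon_i$, $i\le r$. By (F1), $\|x_0\|^2\le Ct/\nu$.

The vector $x$ minimizes $v^\top S_0v+\sum_{i\le r}w_i(z_i^\top v-\varepsilon_i)^2$ over $v$. Comparing with $v=x_0$ gives
$$
ck\|x\|^2\le x^\top S_0x\le x_0^\top S_0x_0=\sum_{i>r}w_i(z_i^\top x_0)^2 .
$$
The vector $x_0$ is independent of $(z_i)_{i>r}$. By (i), $\sum_iw_i\le2k$ and $tw_r\le k/2$. So (F1) bounds the last sum by $6k\|x_0\|^2$. Thus $\|x\|^2\le Ct/\nu\le Ct/q$. With \eqref{eq:xone}, this proves the theorem.
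\end{proof}

\begin{theorem}[Weighted Least Squares, Lower Bound]\label{thm:lower}
Let $t\ge1$.
\begin{itemize}
\item[(a)] We have $\Pr(\|\xi\|^2\ge cq/N)\ge0.95\,\varpi(t)$.
\item[(b)] If $\ell>D$ and $q\le N/16$, then $\Pr(\|\xi\|^2\ge c\rho_1)\ge e^{-Ct}$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Condition on $Q$ with $r_Q\ge p$, and on the matrix $Z$ with rows $z_1,\dots,z_{r_Q}$. Then $\xi=A\varepsilon$ for a matrix $A$ with $AZ=I_\nu$. By the Gauss--Markov theorem, $AA^\top\succeq(Z^\top Z)^{-1}$. The ordered eigenvalues of the covariance of $\xi$ are thus at least those of the covariance of $Z^+\varepsilon$. So $\|\xi\|^2$ is stochastically larger than $\|Z^+\varepsilon\|^2$.

By (F3), $\|\xi\|^2$ is stochastically larger than $\chi_\nu^2/V$, where $V$ is independent of the numerator and has law $\chi^2_{r_Q}$ given $Q$. This remains true when $r_Q<p$, since then $\|\xi\|=\infty$. Now $\E V=\E r_Q\le\E\min\{m,\nnz(Q)\}\le N$. Hence $\Pr(V\le20N)\ge0.95$, which proves (a).

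(b) We have $\max\{1,\lambda\}<\ell\le t\le n/16$. Hence $s\le1/8$, and $j=\lceil\ell\rceil$ satisfies $\lambda<j\le2\ell\le2t\le n/8$. The first row of $Q$ has exactly $j$ non-zero entries with probability
$$
\binom{n/2}js^j(1-s)^{n/2-j}\ge(\lambda/j)^je^{-2\lambda}\ge e^{-6t},
$$
because $j\log(j/\lambda)\le2\ell\log(2t/\lambda)\le4\ell\log(e+t/\lambda)=4t$. Independently, with probability at least $1/2$, the other rows have at most $2k$ non-zero entries in total. On these events $\sum_iw_i\le\nnz(Q)\le3k$. Moreover, $w_1$ is at least the squared norm of the first row of $QH$, so $w_1\ge j-2j^2/n\ge\ell/2$. Fix such a $Q$. We may assume that $r_Q\ge p$.

With probability at least $e^{-Ct}$, we have $\varepsilon_1^2\ge t$ and $cq\le\|z_1\|^2\le Cq$. For $t\le\nu$, the bound for $z_1$ follows from \eqref{eq:varpi} and Markov's inequality. For $t>\nu$, require the square of the first coordinate of $z_1$ to lie in $[t,4t]$, and apply Markov's inequality to the other coordinates.

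Let $u=z_1/\|z_1\|$. Given $(z_1,\varepsilon_1)$, we have $\sum_{i\ge2}w_i(u^\top z_i)^2\le6k$ with probability at least $1/2$. Given $\varepsilon_1$ and all the $z_i$, the vector $\xi-w_1\varepsilon_1S^{-1}z_1$ is symmetric. So $\|\xi\|\ge w_1|\varepsilon_1|\,\|S^{-1}z_1\|$ with conditional probability at least $1/2$. Finally, $\|S^{-1}u\|\ge u^\top S^{-1}u\ge1/(u^\top Su)$. On the intersection of these events,
\[
\|\xi\|\ge\frac{|\varepsilon_1|}{\|z_1\|}\cdot\frac{w_1\|z_1\|^2}{w_1\|z_1\|^2+6k}
\ge c\sqrt{\frac tq}\,\min\Big\{1,\frac{q\ell}k\Big\}=c\sqrt{\rho_1}.\qedhere
\]
\end{proof}

\begin{theorem}[Spectrum of the Compression Matrix]\label{thm:spectrum}
There is an absolute constant $c_1\in(0,1/8)$ such that, for every integer $t$ with $1\le t\le c_1N$, the following hold with probability at least $1-4e^{-t}$:
\begin{itemize}
\item[(i)] $\sum_iw_i\le2k$, and $w_i\ge D/8$ for all $i\le c_1N$;
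\item[(ii)] $\sum_{i>3t}w_i^2\le CND^2$;
\item[(iii)] $w_1\le C\big(\ell+D\sqrt{N/t}\,\big)$.
\end{itemize}
\end{theorem}

\begin{proof}
Note that $N\ge1$ and $st\le sn=2\lambda$.

\emph{Step 1: removing a few entries.} We claim that, for a large absolute constant $C_1$, with probability at least $1-e^{-t}$ we can write
\begin{equation}\label{eq:split}
Q=B+G,\qquad\|B\|_4\le C_1(ND^2)^{1/4},\qquad\|G\|_F^2=\nnz(G)\le3t .
\end{equation}
Suppose instead that the set $\mathcal A$ of matrices with no such splitting has probability greater than $e^{-t}$. Apply Lemma~\ref{lem:cond} with $\kappa=e^2$. It gives $\E\nnz(G)\le t$ and, with Lemma~\ref{lem:moments},
$$
\E\|M+F\|_4\le2\,\E\|Q'\|_4+\E\|F\|_F\le C(kD)^{1/4}+C\sqrt\lambda\le C(ND^2)^{1/4}.
$$
By Markov's inequality, with probability at least $1/3$ the matrix $\widetilde Q$ has a splitting \eqref{eq:split} with $B=M+F$, once $C_1$ is large enough. This contradicts $\widetilde Q\in\mathcal A$.

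\emph{Step 2: proof of (i) and (ii).} In \eqref{eq:split} the rank of $G$ is at most $3t$, so $\sigma_{i+3t}(Q)\le\sigma_i(B)$. With \eqref{eq:interlace}, this gives (ii).

By Chernoff's bound, $\sum_i\sigma_i(Q)^2=\nnz(Q)$ lies in $[k/2,2k]$ with probability at least $1-2e^{-k/8}\ge1-2e^{-t}$. Then $\sum_iw_i\le2k$, and $Q$ has rank at most $\min\{m,2k\}\le2N$. Let $r=\lfloor c_1N\rfloor+1\le2c_1N$. Since $(\sum_{i\le r}\sigma_i(\cdot)^2)^{1/2}$ is a norm, the Cauchy--Schwarz inequality gives
$$
\sum_{i\le r}\sigma_i(Q)^2\le2\sqrt r\,\|B\|_4^2+2\|G\|_F^2\le\big(2C_1^2\sqrt{2c_1}+6c_1\big)k\le k/4
$$
for $c_1$ small enough. The remaining squared singular values sum to at least $k/4$, and at most $2N$ of them are positive. So $\sigma_{r+1}(Q)^2\ge D/8$, and \eqref{eq:interlace} gives (i).

\emph{Step 3: proof of (iii).} Put
$$u=t+\log N,\qquad x=e+u/\lambda,\qquad\kappa=e^2\sqrt x,\qquad T=D+\ell(u)=D+\frac u{\log x}.$$
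Since $x\ge e$ and $k=ND$,
\begin{equation}\label{eq:T}
\frac T\lambda\ge1+\frac{x-e}{\log x}\ge cx^{3/4},
\qquad
\log(2\kappa k)\le3+\tfrac12\log x+\log D+\log N\le5T\log x .
\end{equation}
Let $Q'$ be the compression matrix with parameter $\min\{1,\kappa s\}$, and let $J$ be the largest number of non-zero entries in a row or column of $Q'$. We take a union bound over sets of $j+1$ entries in one row or column. Using $m\le n$,
$$
\Pr(J>j)\le\frac{m(\kappa ns/2)^{j+1}+n(\kappa ms/2)^{j+1}}{(j+1)!}\le2\kappa k\Big(\frac{e\kappa\lambda}j\Big)^j .
$$
By \eqref{eq:T}, for $j\ge CT$ the right side is at most $x^{5T-j/4}\le e^{-j/8}$. Hence $\E J\le CT$. Applying (F4) to each block gives $\E\|Q'\|_\op\le C\sqrt T$.

Let $\mathcal A$ be any set with $\Pr(Q\in\mathcal A)\ge e^{-t}$. In Lemma~\ref{lem:cond} we then have $\E\|F\|_F^2\le4\kappa\lambda\le CT$ by \eqref{eq:T}, and $\E\|G\|_F^2\le4t/\log x\le4T$. Therefore $\E\|\widetilde Q\|_\op\le C_2\sqrt T$ for an absolute constant $C_2$. This is impossible for $\mathcal A=\{\|\cdot\|_\op>C_2\sqrt T\}$. Consequently $w_1\le\|Q\|^2_\op\le C_2^2T$ with probability at least $1-e^{-t}$.

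Finally, if $\log N\le t$, then $\ell(u)\le2\ell(t)$. Otherwise $\ell(u)\le2\log N\le C\sqrt{N/\log N}\le C\sqrt{N/t}$. In both cases $T\le C\{\ell(t)+D\sqrt{N/t}\}$.
\end{proof}

\begin{lemma}[Conditioning on a Rare Event]\label{lem:cond}
Suppose that $\Pr(Q\in\mathcal A)\ge e^{-t}$, and let $\widetilde Q$ have the law of $Q$ given $Q\in\mathcal A$. Let $\kappa\ge e^2$, and let $Q'$ be distributed as $Q$ with $s$ replaced by $s'=\min\{1,\kappa s\}$. Then $\widetilde Q=M+F+G$, where $G$ has entries in $\{0,\pm1\}$ and
$$
\E f(M)\le\E f(2Q')\ \text{ for all convex }f,\qquad
\E\|F\|_F^2\le2\kappa st,\qquad
\E\nnz(G)\le\frac{2t}{\log\kappa}.
$$
\end{lemma}

\begin{proof}
List the entries in the two diagonal blocks as $\widetilde Q_1,\widetilde Q_2,\dots$. Let $a_j^\pm$ be the conditional probability that $\widetilde Q_j=\pm1$ given the earlier entries. Put $a_j=a_j^++a_j^-$ and $\bar a_j=a_j^+-a_j^-$. Define
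$$
G_j=\widetilde Q_j\mathbf 1\{a_j>\kappa s\},\qquad
F_j=\bar a_j\mathbf 1\{a_j\le\kappa s\},\qquad
M_j=(\widetilde Q_j-\bar a_j)\mathbf 1\{a_j\le\kappa s\}.
$$

Let $h_j$ be the relative entropy of the conditional law of $\widetilde Q_j$ with respect to the law of an entry of $Q^1$. The chain rule gives $\sum_j\E h_j=-\log\Pr(Q\in\mathcal A)\le t$. Writing $\kl$ for the relative entropy between Bernoulli laws, we have
$$
h_j=\kl(a_j,s)+a_j\kl(a_j^+/a_j,1/2),
$$
and both terms are nonnegative. The first is at least $a_j\{\log(a_j/s)-1\}$, which is at least $\frac12a_j\log\kappa$ when $a_j>\kappa s$. Hence $\E\nnz(G)=\sum_j\E\,a_j\mathbf 1\{a_j>\kappa s\}\le2t/\log\kappa$. Pinsker's inequality, applied to the second term, gives $\bar a_j^2\le2a_jh_j$. Hence $F_j^2\le2\kappa sh_j$ and $\E\|F\|_F^2\le2\kappa st$.

Given the earlier entries, $M_j$ has mean zero, takes values in $[-2,2]$, and satisfies $\E|M_j|\le2s'$. A convex function $\varphi$ lies below its chords on $[-2,0]$ and on $[0,2]$. So, conditionally,
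$$
\E\varphi(M_j)\le\varphi(0)+\frac{\E|M_j|}4\{\varphi(2)+\varphi(-2)-2\varphi(0)\}\le\E\varphi(2Q'_j).
$$
Take $Q'$ independent of $\widetilde Q$, and replace $M_j$ by $2Q'_j$ one entry at a time, from the last to the first. No replacement decreases the expectation of $f$.
\end{proof}

\begin{lemma}[Trace Moments]\label{lem:moments}
We have
$$
\E\|Q\|_4^4=k^2\Big(\frac1m+\frac1n+\frac1k-\frac4{mn}\Big)\le3kD,\qquad
\mathrm{Var}\,\|Q\|_4^4\le CkD^3,\qquad\E\tr(QQ^\top)^4\le CkD^3 .
$$
\end{lemma}

\begin{proof}
In the expansion $\|Q\|_4^4=\sum Q_{i,j}Q_{i',j}Q_{i',j'}Q_{i,j'}$, only terms with $i=i'$ or $j=j'$ have non-zero mean. Their means sum to $k\{1+(n/2-1)s+(m/2-1)s\}$, which is the first claim.

View the entries of each block as the edges of a complete bipartite graph. Then $\tr(QQ^\top)^4$ is a sum of products over closed walks of length $8$. All such products have nonnegative mean, and walks with no common edge are independent. So the variance is at most the sum of the expected products over pairs of closed walks of length $4$ that share an edge.

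In both sums, a term has non-zero mean only if every edge occurs an even number of times. Its edges then form a connected graph with at most $4$ edges and $v\in\{2,\dots,5\}$ vertices. Such a graph has at least $v-1$ edges, so the mean is at most $s^{v-1}$. One vertex is a row and $m\le n$, so there are at most $Cm(n/2)^{v-1}$ such terms. Both sums are therefore at most $Cm(\lambda+\lambda^2+\lambda^3+\lambda^4)\le CkD^3$.
\end{proof}

\begin{lemma}[Effect of the Intercept]\label{lem:intercept}
For $a\ge0$ and $b\in\R$, we have $\Phi(-a)\le\Psi(a,b)\le\Phi(-ae^{-b^2/2})$.
\end{lemma}

\begin{proof}
We have $\Psi(a,b)=\frac12-\frac12\int_{b-a}^{b+a}\phi$, and the integral is largest at $b=0$. This gives the first inequality. The function $f(a)=\Phi(-ae^{-b^2/2})-\Psi(a,b)$ vanishes at $0$ and at $\infty$. Its derivative is $e^{-b^2/2}\{\phi(a)\cosh(ab)-\phi(ae^{-b^2/2})\}$, which has the sign of
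$$a^{-2}\log\cosh(ab)-(1-e^{-b^2})/2.$$
This expression is nonincreasing in $a$, because $\tanh(x)/x$ decreases on $(0,\infty)$. So $f$ first increases and then decreases, and $f\ge0$.
\end{proof}

\section{Proofs of the Extensions}\label{app:ext}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
We use the representation of Theorem~\ref{thm:rep}. Let $\tau_0=1/m+1/n+1/k$, so that $1/N\le\tau_0\le3/N$. The hypothesis implies that $p/N\to0$ and $p/(n\Delta^2)\to0$.

\emph{The weights.} Recall that $\nnz(Q)$ is binomial with mean $k$, and note that $kD^3=k^4/N^3$. Lemma~\ref{lem:moments} and the inequalities of Chebyshev and Markov give
$$
\sum_i\sigma_i(Q)^2=k\{1+o_P(1)\},\quad
\sum_i\sigma_i(Q)^4=k^2\tau_0\{1+o_P(1)\},\quad
\sum_i\sigma_i(Q)^8=O_P(k^4/N^3).
$$
In particular, $\sigma_1(Q)^2=O_P(kN^{-3/4})$. By \eqref{eq:interlace}, $0\le\sum_i\sigma_i(Q)^{2j}-\sum_iw_i^j\le2\sigma_1(Q)^{2j}$. The normalized weights $\omega_i=w_i/\sum_jw_j$ thus satisfy
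\begin{equation}\label{eq:omega}
\sum_i\omega_i^2=\tau_0\{1+o_P(1)\},\qquad\sum_i\omega_i^4=O_P(N^{-3}).
\end{equation}
Apply Theorem~\ref{thm:upper} with $t=\lceil\sqrt N\rceil$. With probability tending to one, $r_Q\ge p$ and $\bar S=\sum_i\omega_iz_iz_i^\top\succeq cI_\nu$.

\emph{The angle.} Let $y=\sum_i\omega_i\varepsilon_iz_i$. Then $y=(\sum_i\omega_i^2\varepsilon_i^2)^{1/2}h$, where $h\sim N(0,I_\nu)$ is independent of $(\gamma_0,\gamma,b)$. By \eqref{eq:omega} and Chebyshev's inequality, $\sum_i\omega_i^2\varepsilon_i^2=\tau_0\{1+o_P(1)\}$. Next, $\xi-y=\bar S^{-1}(I_\nu-\bar S)y$, and
\begin{align*}
\E\big\{\|(\bar S-I_\nu)y\|^2\mid Q\big\}
&=\sum_j\omega_j^2\Big[\omega_j^2\,\E\big\{(\|z_j\|^2-1)^2\|z_j\|^2\big\}+\nu(\nu+1)\sum_{i\ne j}\omega_i^2\Big]\\
&\le Cp^3\sum_j\omega_j^4+p^2\Big(\sum_j\omega_j^2\Big)^2=O_P(p^2/N^2).
\end{align*}
Hence $\xi=\sqrt{\tau_0}\,h+o_P(\sqrt{p\tau})$ in norm. Similarly, $\zeta=\gamma/(\sqrt n\Delta+\gamma_0)$ equals $\gamma/(\sqrt n\Delta)+o_P(\sqrt{p\tau})$. Therefore $\xi-\zeta=\sqrt\tau\,h'+o_P(\sqrt{p\tau})$, where $h'\sim N(0,I_\nu)$ is independent of $b$, and $\sqrt p/\|h'\|=O_P(1)$.

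With probability tending to one, $\theta$ is the angle between $(1,\xi)$ and $(1,\zeta)$, so
$$
\sin^2\theta=\frac{\|\xi-\zeta\|^2+\|\xi\|^2\|\zeta\|^2-(\xi^\top\zeta)^2}{(1+\|\xi\|^2)(1+\|\zeta\|^2)}.
$$
Here $0\le\|\xi\|^2\|\zeta\|^2-(\xi^\top\zeta)^2\le\|\xi\|^2\|\xi-\zeta\|^2$, and both $\|\xi\|$ and $\|\zeta\|$ are $o_P(1)$. It follows that
$$1-\cos\theta=\{1+o_P(1)\}\,\tau\|h'\|^2/2 .$$

\emph{The error rate.} Let $a=\Delta\cos\theta$. Differentiating $\Psi$ in its second argument gives
$$
\Psi(a,b)-\Ropt=\{\Phi(-a)-\Phi(-\Delta)\}+\phi(a)\int_0^{|b|}e^{-v^2/2}\sinh(av)\,dv .
$$
By hypothesis, $(1+\Delta^2)(1-\cos\theta+b^2)=o_P(1)$. By \eqref{eq:convert}, the first term is $\{1+o_P(1)\}\Delta\phi(\Delta)(1-\cos\theta)$. The second is $\{1+o_P(1)\}\Delta\phi(\Delta)b^2/2$. Since $\|h'\|^2\sim\chi^2_{p-1}$ and $nb^2\sim\chi_1^2$ are independent, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
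\emph{Upper bound.} Orthogonalized LDA uses the matrix $X^\top\Pi X$, where $\Pi$ is the orthogonal projection onto the row space of $QH$. So Theorem~\ref{thm:rep} holds for it, with the same proof and with weights $\mathbf 1\{i\le r_Q\}$. Let $t$ be an integer with $q\le c_0N$. By Theorem~\ref{thm:spectrum}(i), $r_Q\ge\lfloor c_1N\rfloor$ with probability at least $1-4e^{-t}$. By (F3) and (F1), $\|\xi\|^2\le Cq/N$ with probability at least $1-Ce^{-t}$. The proof of the upper bound in Theorem~\ref{thm:main} now gives $[L]_\eta\le C\rho_0$.

\emph{Lower bound.} Let $r_0\le1/2$ be a small absolute constant. We construct two families in $\Theta_\Delta$, indexed by $v\in\R^\nu$ with $\|v\|\le r_0$. Let $P_v$ be the law of the observations available to a compressed rule. Let $R_v$ and $L_v$ be the error rate and separation loss of a given classifier under $v$. We show that, for every classifier,
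\begin{equation}\label{eq:family}
\max\{L_v,L_{v'}\}\ge\frac{\|v-v'\|^2}{24},\qquad\KL(P_v,P_{v'})\le\Gamma\|v-v'\|^2 ,
\end{equation}
with $\Gamma=2n\Delta^2$ in the first family and $\Gamma=N+2$ in the second.

\emph{Unknown means.} Let $\Sigma_w=I_p$ and $\mu_1=-\mu_2=\Delta u_v$, where $u_v=(\sqrt{1-\|v\|^2},v)$. Then $\|v-v'\|\le\|u_v-u_{v'}\|\le2\|v-v'\|$. The relative entropy for the full data is $n\Delta^2\|u_v-u_{v'}\|^2/2$, which gives the second part of \eqref{eq:family}.

For the first part, pair class $1$ under $v$ with class $2$ under $v'$, and class $1$ under $v'$ with class $2$ under $v$. Each pair is a Gaussian testing problem with means at distance $\Delta\|u_v+u_{v'}\|$. Hence
$$
\tfrac12(R_v+R_{v'})\ge\Phi(-\Delta\|u_v+u_{v'}\|/2)\ge\Phi\{-\Delta(1-\|v-v'\|^2/8)\}.
$$

\emph{Unknown covariance.} Let a sample be $(\pm\Delta+v^\top z+\varepsilon,\,z)$, where $(\varepsilon,z)\sim N(0,I_p)$ and the sign gives the class. This model lies in $\Theta_\Delta$, and its means do not depend on $v$. Given $Q$, the observations are a function, not depending on $v$, of $r_Q+2$ independent copies of $(v^\top z+\varepsilon,z)$. Each copy contributes relative entropy $\|v-v'\|^2/2$, and $\E r_Q\le N$. This gives the second part of \eqref{eq:family}.

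For the first part, note that $\frac12(R_v+R_{v'})$ is the error rate under the equal mixture of the two models. Condition on the component $z$ of the test point, and subtract $(v+v')^\top z/2$ from its first coordinate. What remains is $\pm\Delta$ plus noise with density
$$f_a(y)=\tfrac12\{\phi(y-a)+\phi(y+a)\},\qquad a=(v-v')^\top z/2 .$$
Here $a\sim N(0,\sigma^2)$ with $\sigma=\|v-v'\|/2\le r_0$. The conditional error is always at least $\Phi(-\Delta)$, as this is true in each of the two models.

If $|a|\le\max\{1,\Delta\}$, then $f_a(y-\Delta)\ge f_a(y+\Delta)$ for all $y\ge0$. For $|a|\le1$, this holds because $f_a(y)\propto\phi(y)\cosh(ay)$ is even and decreasing in $|y|$. For $|a|\le\Delta$, it holds because $\phi\{y-(\Delta\pm a)\}\ge\phi\{y+(\Delta\pm a)\}$. In this case the sign test is optimal, and the conditional error is at least $\Psi(\Delta,a)$.

We have $\E\Psi(\Delta,a)=\Phi(-\Delta/\sqrt{1+\sigma^2})$ and $\Psi(\Delta,a)-\Phi(-\Delta)\le\frac12-\Phi(-\Delta)\le\Delta/2$. Therefore
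$$
\tfrac12(R_v+R_{v'})\ge\Phi\Big(-\frac\Delta{\sqrt{1+\sigma^2}}\Big)-\Delta\exp\Big(-\frac{\max\{1,\Delta^2\}}{2\sigma^2}\Big).
$$
For $r_0$ small, $(1+\sigma^2)^{-1/2}\le1-\sigma^2/3$, and the exponential is at most $e^{-\Delta^2/2}e^{-(\sigma^{-2}-1)/2}\le\phi(\Delta)\sigma^2/6$. Since $\phi\ge\phi(\Delta)$ on $[-\Delta,0]$, the right side is at least $\Phi\{-\Delta(1-\sigma^2/6)\}$. This proves \eqref{eq:family}.

\emph{Conclusion.} We use Fano's method in the high-confidence form of \citet{birge2005}. Fix either family and $0<h\le r_0/4$. By a volume argument, the ball of radius $4h$ contains a set $\mathcal V$ of at least $4^\nu$ points at mutual distances at least $h$. Suppose that a rule has $[L_v]_\eta<h^2/24$ under $P_v$ for every $v\in\mathcal V$. The events $E_v=\{L_v<h^2/24\}$ then satisfy $P_v(E_v)\ge1-\eta$, and they are disjoint by \eqref{eq:family}.

Fix $v'\in\mathcal V$. Some $v\ne v'$ has $P_{v'}(E_v)\le\eta/(4^\nu-1)\le\eta\,3^{-\nu}$. The data-processing inequality and $t+\nu\ge2$ give
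$$
64\,\Gamma h^2\ge\KL(P_v,P_{v'})\ge(1-e^{-1})(t+\nu)-\log2\ge\frac{t+\nu}4\ge\frac q6 .
$$
This fails for $h^2=c\min\{1,q/\Gamma\}$ with $c$ small. Every compressed rule thus has
$$
\sup_{\Theta_\Delta}\,[L]_\eta\ge c\min\Big\{1,\ \max\Big(\frac q{2n\Delta^2},\frac q{N+2}\Big)\Big\}.
$$
Since $q\ge3$, the right side is at least $c\rho_0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ahfock et~al., 2021]{ahfock2021}
Ahfock, D., Astle, W.~J., and Richardson, S. (2021).
Statistical properties of sketching algorithms.
{\em Biometrika}, 108(2):283--297.

\bibitem[Bhattacharya et~al., 2021]{bbg2021}
Bhattacharya, B.~B., Bhattacharya, S., and Ganguly, S. (2021).
Spectral edge in sparse random graphs: Upper and lower tail large deviations.
{\em The Annals of Probability}, 49(4):1847--1885.

\bibitem[Birg\'e, 2005]{birge2005}
Birg\'e, L. (2005).
A new lower bound for multiple hypothesis testing.
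{\em IEEE Transactions on Information Theory}, 51(4):1611--1615.

\bibitem[Cai and Zhang, 2019]{cai2019}
Cai, T.~T. and Zhang, L. (2019).
High dimensional linear discriminant analysis: Optimality, adaptive algorithm and missing data.
{\em Journal of the Royal Statistical Society, Series B}, 81(4):675--705.

\bibitem[Chen et~al., 2023]{chen2023}
Chen, X., Zeng, Y., Yang, S., and Sun, Q. (2023).
Sketched ridgeless linear regression: The role of downsampling.
arXiv:2302.01088.

\bibitem[Chowdhury et~al., 2018]{chowdhury2018}
Chowdhury, A., Yang, J., and Drineas, P. (2018).
Randomized iterative algorithms for Fisher discriminant analysis.
arXiv:1809.03045.

\bibitem[Davidson and Szarek, 2001]{davidson2001}
Davidson, K.~R. and Szarek, S.~J. (2001).
Local operator theory, random matrices and Banach spaces.
In {\em Handbook of the Geometry of Banach Spaces}, volume~1, pages 317--366. North-Holland.

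\bibitem[Dobriban and Liu, 2019]{dobriban2019}
Dobriban, E. and Liu, S. (2019).
Asymptotics for sketching in least squares regression.
In {\em Advances in Neural Information Processing Systems}. arXiv:1810.06089.

\bibitem[Efron, 1975]{efron1975}
Efron, B. (1975).
The efficiency of logistic regression compared to normal discriminant analysis.
{\em Journal of the American Statistical Association}, 70(352):892--898.

\bibitem[Falcone et~al., 2019]{falcone2019}
Falcone, R., Montanari, A., and Anderlucci, L. (2019).
Matrix sketching for supervised classification with imbalanced classes.
arXiv:1912.00905.

\bibitem[Heidary, 2026]{heidary2026}
Heidary, D. (2026).
SparseStack is an optimal oblivious subspace embedding.
arXiv:2609.02978.

\bibitem[Krivelevich and Sudakov, 2003]{krivelevich2003}
Krivelevich, M. and Sudakov, B. (2003).
The largest eigenvalue of sparse random graphs.
{\em Combinatorics, Probability and Computing}, 12(1):61--72.

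\bibitem[Lapanowski and Gaynanova, 2020]{lg}
Lapanowski, A.~F. and Gaynanova, I. (2020).
Compressing large sample data for discriminant analysis.
arXiv:2005.03858.

\bibitem[Laurent and Massart, 2000]{laurent2000}
Laurent, B. and Massart, P. (2000).
Adaptive estimation of a quadratic functional by model selection.
{\em The Annals of Statistics}, 28(5):1302--1338.

\bibitem[Mardia et~al., 1979]{mardia79}
Mardia, K.~V., Kent, J.~T., and Bibby, J.~M. (1979).
{\em Multivariate Analysis}. Academic Press.

\bibitem[Marton, 1996]{marton1996}
Marton, K. (1996).
A measure concentration inequality for contracting Markov chains.
{\em Geometric and Functional Analysis}, 6(3):556--571.

\bibitem[Seginer, 2000]{seginer2000}
Seginer, Y. (2000).
The expected norm of random matrices.
{\em Combinatorics, Probability and Computing}, 9(2):149--166.

\bibitem[Tikhomirov, 2026]{tikhomirov2026}
Tikhomirov, K. (2026).
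Level-set entropy and sparse randomized embeddings.
arXiv:2607.23017.

\bibitem[Wang et~al., 2024]{wang2024}
Wang, L., Zhang, Z., and Dobriban, E. (2024).
Inference in randomized least squares and PCA via normality of quadratic forms.
arXiv:2404.00912.

\bibitem[Ye et~al., 2017]{ye2017}
Ye, H., Li, Y., Chen, C., and Zhang, Z. (2017).
Fast Fisher discriminant analysis with randomized algorithms.
{\em Pattern Recognition}, 72:82--92.

\end{thebibliography}

\end{document}
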